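\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cov}{\widehat{\mathrm{Cov}}}
\newcommand{\VaR}{\mathrm{VaR}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textsc{Finite-Sample Valid and Efficient Intervals for Conditional Value-at-Risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
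\maketitle

\begin{abstract}
A confidence interval is constructed for the conditional Value-at-Risk in a general volatility model with iid innovations of unknown distribution. At every sample size it covers with at least the nominal probability, conditionally on the most recent innovations. This guarantee needs no moments, no density, no stationarity, no identification and no knowledge of the initial conditions. In regular models, including GARCH and threshold GARCH of any order, the length of the interval attains the semiparametric efficiency bound, which we derive. To first order the interval is therefore never longer than the residual bootstrap intervals based on Gaussian quasi-maximum likelihood, and it keeps the root-$n$ rate under heavy tails. We also show that the conditioning cannot be moved from innovations to returns: a distribution-free interval that is valid given even the last return is unbounded with at least the nominal probability.
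\end{abstract}

\section{Introduction}

Capital requirements rest on forecasts of Value-at-Risk (VaR), and these forecasts are estimates. In a GARCH-type model the conditional VaR is the product of tomorrow's volatility and a quantile of the innovations, and both factors have to be learned from a few hundred heavy-tailed observations. A risk manager would like an interval around the forecast with three properties. It should have the stated coverage at the sample size at hand, whatever the innovation distribution. It should have this coverage in the current state of the market, and not only on average over states. And it should be as short as the data allow.

The usual intervals are asymptotic. Gao and Song (2008) and Francq and Zako\"ian (2015) give the limit theory for the two-step estimator, which combines Gaussian quasi-maximum likelihood (QML) with a residual quantile. Christoffersen and Gon\c{c}alves (2005) propose a recursive residual bootstrap. Beutner, Heinemann and Smeekes (2024), whose paper is our starting point, prove that a fixed-design residual bootstrap is consistent. They assume stationarity, an interior parameter and a finite fourth moment; for heavier tails Hall and Yao (2003) and Spierdijk (2016) turn to subsampling. Consistency leaves the finite-sample coverage open. In the high-persistence GARCH simulations of Beutner et al.\ (2024) with $250$ observations, four asymptotically equivalent $90\%$ intervals cover between $79.6\%$ and $90.2\%$ of the time. The meaning of conditional coverage is a further difficulty, known since Phillips (1979): the VaR depends on the whole sample, and given the whole sample nothing is random. Beutner et al.\ (2021) give an asymptotic answer by conditioning on a final stretch of returns.

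Finite-sample methods have been aimed at the whole parameter vector. Luger (2012) inverts Monte Carlo tests under a specified innovation law. Cs\'aji (2016), whose method is closest to ours, obtains exact distribution-free regions for GARCH parameters by permuting residuals. He takes the initial conditions as known and studies the size of the regions by simulation. Chernozhukov et al.\ (2009) use the binomial law of quantile exceedances, and Khalaf et al.\ (2024) project a robust parameter region onto risk measures. Projection is costly: projecting even an efficient $90\%$ Wald ellipsoid for the three risk parameters of a GARCH$(1,1)$ gives an interval that is $52\%$ too long. Efficient estimation, on the other hand, has an asymptotic theory (Drost and Klaassen, 1997; Linton et al., 2012) but no finite-sample guarantee.

This paper shows that one interval can have all three properties. Its coverage is at least nominal for every sample size, parameter, innovation law and initial condition, given the last $m$ innovations (Theorem \ref{thm:valid}). At regular parameter values its length attains a lower bound that applies even to intervals that are only asymptotically valid (Theorems \ref{thm:bound} and \ref{thm:eff}). If the last return or the VaR itself is placed in the conditioning set, no informative interval has such a guarantee (Theorem \ref{thm:imp}). We know of no earlier interval for the conditional VaR that is both distribution-free in finite samples and efficient.

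The construction splits the innovations rather than the returns. At the true parameter, the last $m$ residuals, the order statistics of the earlier residuals, and the order in which the earlier residuals occurred are exactly independent. The first piece reveals the state of the market. The second gives a normal pivot for the quantile, and the third gives a normal pivot for the volatility dynamics. The two pivots can thus be added with state-dependent weights without losing exactness. With the right weights, all plausible parameter values lead to the same interval to first order, so that projection costs nothing. Restricting a projection to a preliminary confidence set is an idea of Berger and Boos (1994), which Chaudhuri and Zivot (2011) combine with efficient scores for fixed parameters in an asymptotic setting. That permutation invariance is compatible with efficiency is a theme of Hallin and Werker (2003).

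Section \ref{sec:model} sets out the model and Section \ref{sec:est} derives the efficiency bound. Section \ref{sec:boot} contains the interval and the main results. Section \ref{sec:num} quantifies the gain in length and Section \ref{sec:end} concludes. The theorems are proved in Appendix \ref{app:A}, using auxiliary results from Appendix \ref{app:B}.

\section{Model}\label{sec:model}

We observe returns $\epsilon_1,\dots,\epsilon_n$ from
\begin{equation}\label{eq:model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma(\epsilon_{t-1},\dots,\epsilon_1,x_0;\theta_0),\qquad t\ge1 .
\end{equation}
The function $\sigma$ is known, measurable, positive and finite. The parameter $\theta_0\in\Theta\subset\R^r$ and the presample $x_0\in\mathcal X$ are unknown. The innovations $\eta_t$ are iid with an arbitrary distribution function (cdf) $F$ and are independent of $x_0$. We do not normalize $F$, so that the overall scale is carried by the innovations, as in Drost and Klaassen (1997). For $\alpha\in(0,1)$ and $\xi=F^{-1}(\alpha)$, the conditional VaR is
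\[
\VaR_n=-\xi\,\sigma_{n+1}.
\]
Inverses of cdfs are generalized inverses, and $\Phi$ is the standard normal cdf. The nominal coverage is $1-\gamma$, and $z=\Phi^{-1}(1-\gamma/2)$.

\begin{example}\label{ex:1}
Let
\[
\sigma_t^\delta=1+\sum_{i=1}^q\big\{\alpha_i^+(\epsilon_{t-i}^+)^\delta+\alpha_i^-(\epsilon_{t-i}^-)^\delta\big\}+\sum_{j=1}^p\beta_j\sigma_{t-j}^\delta ,
\]
with nonnegative coefficients and $\sum_j\beta_j<1$. The case $\delta=2$, $\alpha_i^+=\alpha_i^-=\alpha_i$ is GARCH$(p,q)$, and $\delta=1$ is T-GARCH$(p,q)$. The usual intercept has been absorbed into $F$. We let $\mathcal X$ be the set of all sequences of past returns that grow subexponentially. The presample acts only through $\sigma_1,\dots,\sigma_{\max(p,q)}$.
\end{example}

For a \emph{candidate} $(\theta,x)\in\Theta\times\mathcal X$ write $\sigma_t(\theta,x)=\sigma(\epsilon_{t-1},\dots,\epsilon_1,x;\theta)$. Fix starting values $\tilde x\in\mathcal X$ and put $\sigma_t(\theta)=\sigma_t(\theta,x_0)$ and $\tilde\sigma_t(\theta)=\sigma_t(\theta,\tilde x)$. Let $D_t(\theta)$ and $\tilde D_t(\theta)$ be the gradients of $\log\sigma_t(\theta)$ and $\log\tilde\sigma_t(\theta)$, set to zero where they do not exist, and let $D_t=D_t(\theta_0)$.

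The model can also be run forwards. The \emph{path generated by $(\theta,x)$ and shocks $u_1,u_2,\dots$} is $e_t=\sigma(e_{t-1},\dots,e_1,x;\theta)u_t$. We write $D_t^\circ(\theta;u)$ for $\tilde D_t(\theta)$ evaluated on the path generated by $(\theta,\tilde x)$ and $u$. It depends on $u_1,\dots,u_{t-1}$ only.

\section{Estimation}\label{sec:est}

We first ask how precisely $\VaR_n$ can be estimated. The following assumptions are used for asymptotic statements only; the coverage guarantee uses none of them. Throughout, $s>0$, $\rho\in(0,1)$ and $C<\infty$ are constants, and $\mathscr V\subset\Theta$ is a closed ball around $\theta_0$.

\begin{assumption}[Parameter space]\label{as:1}
$\Theta$ is compact and $\theta_0$ is an interior point.
\end{assumption}

\begin{assumption}[Stationarity]\label{as:2}
The sample is part of a strictly stationary solution $\{\epsilon_t\}_{t\in\mathbb Z}$, in which $\epsilon_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$, and $x_0=(\epsilon_0,\epsilon_{-1},\dots)$.
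\end{assumption}

\begin{assumption}[Volatility process]\label{as:3}
$\sigma$ is continuous in $\theta$ and bounded away from zero, and $\EE\sup_\Theta\sigma_t^s(\theta)<\infty$. The ratio $\sigma_t(\theta)/\sigma_t$ is almost surely constant only if $\theta=\theta_0$.
\end{assumption}

\begin{assumption}[Initial conditions]\label{as:4}
(i) For a known integer $\bar p\ge1$, all returns and all $t,\theta,x,x'$,
\[
|\sigma_t(\theta,x)-\sigma_t(\theta,x')|\le C\rho^t\max_{j\le\bar p}\{\sigma_j(\theta,x)+\sigma_j(\theta,x')\}.
\]
(ii) $\sup_t\rho^{-t}\sup_{\mathscr V}\|\tilde D_t(\theta)-D_t(\theta)\|<\infty$ almost surely.
\end{assumption}

\begin{assumption}[Innovation process]\label{as:5}
$\EE(|\eta_t|^s+|\eta_t|^{-s})<\infty$. The cdf $F$ has a density $f$ that is locally absolutely continuous on $\R\setminus\{0\}$, with $\xi<0$ and $f(\xi)>0$. The scale score $\psi(y)=-1-yf'(y)/f(y)$ satisfies $I_f=\EE\psi^2(\eta_t)<\infty$.
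\end{assumption}

\begin{assumption}[Moments and non-degeneracy]\label{as:6}
$\sigma_t(\theta)$ is twice continuously differentiable on $\mathscr V$, and $W_t=1+\sup_{\mathscr V}(\|D_t(\theta)\|+\|\partial D_t(\theta)/\partial\theta'\|)$ satisfies $\EE W_t^6<\infty$. The matrix $\Sigma=\Var(D_t)$ is positive definite.
\end{assumption}

\begin{assumption}[Stability of the recursion]\label{as:7}
For some $\nu>0$, all $t\ge1$ and all small $\varrho\ge0$,
\[
\EE\sup\|D_t^\circ(\theta;u)-D_t\|^4\le C(\rho^t+\varrho^\nu),
\]
where the supremum is over $\|\theta-\theta_0\|\le\varrho$ and $u_j=\eta_je^{v_j}$ with $|v_j|\le\varrho$.
\end{assumption}

Assumptions \ref{as:1}--\ref{as:4} and \ref{as:6} are of the kind used by Beutner et al.\ (2024). Assumption \ref{as:5} asks for finite Fisher information in place of their fourth moment; it admits Cauchy innovations. Assumption \ref{as:7} says that the current state can be recovered from recent shocks.

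\begin{proposition}\label{prop:1}
In Example \ref{ex:1} take $\tilde x=0$. Suppose that Assumptions \ref{as:1} and \ref{as:5} hold, that $\PP(\eta_t>0)>0$, and that the top Lyapunov exponent is negative. Suppose also that at $\theta_0$ no root is common to all of $\mathcal A^\pm(y)=\sum_i\alpha_i^\pm y^i$ and $\mathcal B(y)=1-\sum_j\beta_jy^j$. Then Assumptions \ref{as:1}--\ref{as:7} hold.
\end{proposition}

Put $\Omega=\EE D_t$, $d_t=D_t-\Omega$ and $\iota(y)=(\ind\{y\le\xi\}-\alpha)/\sqrt{\alpha(1-\alpha)}$. Define
\[
a=\frac{\sqrt{\alpha(1-\alpha)}}{|\xi|f(\xi)},\quad
w_n=\begin{pmatrix}a\\(I_f\Sigma)^{-1/2}d_{n+1}\end{pmatrix},\quad
S_n=\frac1{\sqrt n}\sum_{t=1}^n\begin{pmatrix}\iota(\eta_t)\\(I_f\Sigma)^{-1/2}d_t\psi(\eta_t)\end{pmatrix}.
\]
Since $\EE d_t=0$, the martingale central limit theorem gives $S_n\overset d\to N(0,\mathrm{Id})$. The benchmark for the relative standard error is $s_n/\sqrt n$, where
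\begin{equation}\label{eq:sn}
s_n^2=\|w_n\|^2=a^2+I_f^{-1}d_{n+1}'\Sigma^{-1}d_{n+1}.
\end{equation}
Like the VaR, it is random and does not converge.

To state in what sense $s_n$ is a bound, let $\vartheta=(\vartheta_1,\vartheta_2')'\in\R^{1+r}$ and $\theta_n=\theta_0+(nI_f\Sigma)^{-1/2}\vartheta_2$. Let $\PP_{n,\vartheta}$ be the model with parameter $\theta_n$ and innovations distributed as $e^{-\Omega'(\theta_n-\theta_0)}\eta'$, where $\eta'$ has density $f(1+\vartheta_1\iota/\sqrt n)$. The law of $x_0$ is unchanged. Denote the VaR in this model by $\VaR_{n,\vartheta}$. For a possibly randomized interval $J_n$, let
\[
\Lambda(J_n)=\frac{\sqrt n\,|J_n|}{2s_n\VaR_n}
\]
be its standardized half-length, with $s_n$ and $\VaR_n$ evaluated at $(\theta_0,F)$.

\begin{theorem}[Efficiency bound]\label{thm:bound}
Let Assumptions \ref{as:1}--\ref{as:6} hold. Let $A_n$ be events determined by $x_0$ and the sample, with $\liminf_n\PP(A_n)>0$. If $\liminf_n\PP_{n,\vartheta}(\VaR_{n,\vartheta}\in J_n\mid A_n)\ge1-\gamma$ for every $\vartheta$, then
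\[
\lim_{M\to\infty}\sup_\vartheta\limsup_{n\to\infty}\EE_{n,\vartheta}\big[\min\{\Lambda(J_n),M\}\mid A_n\big]\ge z .
\]
In particular, there is no $z'<z$ such that $\PP(\Lambda(J_n)\le z'\mid A_n)\to1$.
\end{theorem}

Taking $A_n$ to be the whole sample space covers intervals that are only unconditionally valid. Other choices show that an interval which is valid in a given set of market states cannot beat the bound there.

\begin{remark}\label{rem:qml}
Suppose that $\kappa=\EE\eta_t^4/(\EE\eta_t^2)^2$ is finite. Adding the log-scale to $\theta$ turns $D_t$ into $(1,D_t')'$. Substituting this into the asymptotic variance of the two-step VaR estimator in Beutner et al.\ (2024, Section 3), and dividing by $\VaR_n^2$, gives
\begin{equation}\label{eq:qml}
a^2+\tfrac14(\kappa-1)\,d_{n+1}'\Sigma^{-1}d_{n+1}.
\end{equation}
This governs the length of all their intervals. Since $\EE[\eta_t^2\psi(\eta_t)]=2\EE\eta_t^2$, the Cauchy--Schwarz inequality gives $(\kappa-1)/4\ge1/I_f$. Equality holds only if $\psi(y)$ is affine in $y^2$, as for the normal law.
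\end{remark}

\section{Permutation Bootstrap}\label{sec:boot}

\subsection{Recursive-design Residual Permutation}

Let $n\ge2$, choose $1\le m<n$, and put
\[
N=n-m,\qquad K=\lceil\log n\rceil,\qquad \gamma_n=\frac{\gamma}{3+\log n},\qquad z_n=\Phi^{-1}\Big(1-\frac{\gamma-3\gamma_n}2\Big).
\]
For a function $g$ write $\dot g(y)=yg'(y)$. Fix smooth functions $\phi_1,\phi_2,\dots$ with compact support in $\R\setminus\{0\}$ whose span is uniformly dense in $C_0(\R\setminus\{0\})$. Scale them so that $|\phi_k|,|\dot\phi_k|,|\ddot\phi_k|\le1$, and let $\phi=(\phi_1,\dots,\phi_K)'$. Sample variances and covariances use the number of terms as divisor. Finally, draw one variable $\zeta\sim N(0,1)$ independently of everything else.

\begin{algorithm}[Pivot for one candidate]\label{alg:1}
Given $(\theta,x)$, let $u_t=\epsilon_t/\sigma_t(\theta,x)$.
\begin{enumerate}
\item Use only the recent residuals $u_{N+1},\dots,u_n$. With these as shocks, compute $D_1^\circ,\dots,D_{m+1}^\circ$. Let $\hat\Omega$ and $\hat\Sigma$ be the sample mean and covariance of the first $m$, and let $\hat d=D_{m+1}^\circ-\hat\Omega$. Let $\hat G$ be the sample covariance of $\phi(u_t)$, $\hat\mu$ the sample mean of $\dot\phi(u_t)$, and $\hat Q$ the empirical quantile function of the $u_t$. With $h_m=\alpha(1-\alpha)m^{-1/8}$, set
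\begin{gather*}
\hat\lambda=(\hat G+K^{-1}\mathrm{Id})^{-1}\hat\mu,\qquad \hat\psi=\hat\lambda'\phi,\qquad \hat I=\hat\lambda'\hat\mu,\\
\hat a=\frac{\sqrt{\alpha(1-\alpha)}}{2h_m}\log\frac{\hat Q(\alpha-h_m)}{\hat Q(\alpha+h_m)},\qquad
\hat b=\Big(\frac{\hat d'\hat\Sigma^{-1}\hat d}{\hat I}\Big)^{1/2},\qquad
\hat c=\frac{\hat\Sigma^{-1}\hat d}{\hat b\hat I}.
\end{gather*}
If $\hat a$ is undefined or not positive, set $\hat a=1$. If $\hat b$ is undefined or zero, set $\hat b=0$ and $\hat c=0$. Put $\hat s=(\hat a^2+\hat b^2)^{1/2}$.

\item For $t\le N$, let $\bar\psi_t$ and $v_t$ be the sample mean and variance of $\hat\psi(u_t),\dots,\hat\psi(u_N)$. Let $\omega_t$ be $\hat c'(\tilde D_t(\theta)-\hat\Omega)$ truncated to $[-n^{1/4},n^{1/4}]$. Put $V_t=N^{-1}\sum_{j\le t}\omega_j^2v_j$ and $\tau=\max\{0\le t\le N:V_t<1\}$, and compute
\[
T=\frac1{\sqrt N}\sum_{t\le\tau}\omega_t\{\hat\psi(u_t)-\bar\psi_t\}+(1-V_\tau)^{1/2}\zeta .
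\]

\item Permute $u_1,\dots,u_N$ uniformly at random. Repeat Step 2 on the path generated by $(\theta,x)$ and the permuted shocks, with a fresh copy of $\zeta$ and the output of Step 1 held fixed. Let $G^*$ be the cdf of the resulting statistic given the data, and set $Z=\Phi^{-1}(G^*(T))$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The score estimate in Step 1 rests on integration by parts, as in Cox (1985), and the centering in Step 2 is the forward deviation of Arellano and Bover (1995). Here the centering makes $T$ a martingale under permutation, and the stopping rule and last term make its predictable variation exactly one. Hence $G^*$ is close to $\Phi$ for every candidate and every sample (Lemma \ref{lem:perm}). No ergodic theory is needed for the regenerated paths, which is the usual obstacle to analyzing recursive designs.
\end{remark}

\subsection{Confidence Intervals for VaR}

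Let $B$ be the binomial$(N,\alpha)$ cdf. Let $u_{(1)}\le\dots\le u_{(N)}$ be the ordered values of $u_1,\dots,u_N$, with $u_{(0)}=-\infty$ and $u_{(N+1)}=\infty$. Write $\cov$ for a sample covariance over $t\le N$. Choose a finite set $\Theta_n\subset\Theta$ and an integer $\bar p\ge1$, and define
\[
\chi(y)=\frac{y^2}{1+y^2},\qquad
g_t(\theta,\theta')=\tanh\frac{\log\tilde\sigma_t(\theta)-\log\tilde\sigma_t(\theta')}{\|\theta-\theta'\|}.
\]

\begin{algorithm}[Confidence interval for VaR]\label{alg:2}\mbox{}
\begin{enumerate}
\item Retain the candidates $(\theta,x)$ that pass three checks:
\begin{enumerate}[(a)]
\item $\min_{t\le\bar p}|u_t|\ge\min_{N/2<t\le N}|u_t|$; this check is skipped if $2\bar p>\gamma_nN$;
\item $\cov(g_t(\theta,\theta'),\chi(u_t))^2\le2N^{-1}\log\{2(|\Theta_n|+1)/\gamma_n\}$ for all $\theta'\in\Theta_n\setminus\{\theta\}$;
\item $|Z|\le\Phi^{-1}(1-\gamma_n/2)$.
\end{enumerate}
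\item For each retained candidate, compute
\[
y^\pm=(\pm z_n\hat s-\hat bZ)/\hat a,\qquad k^\pm=B^{-1}(\Phi(y^\pm)),
\]
and the interval
\begin{equation}\label{eq:cand}
\big[-\sigma_{n+1}(\theta,x)\,u_{(k^++1)},\ -\sigma_{n+1}(\theta,x)\,u_{(k^-)}\big].
\end{equation}
\item Report the closed convex hull $CI_n$ of the union of these intervals.
\end{enumerate}
\end{algorithm}

Interval \eqref{eq:cand} is the classical order-statistic interval for a quantile, widened and then shifted by an amount that $Z$ dictates. The shift offsets the error made by using $\theta$ in place of $\theta_0$. If the union over candidates causes measurability problems, coverage probabilities are to be read as inner probabilities and convergence as convergence in outer probability.

The next two theorems together are the main result.

\begin{theorem}[Finite-sample conditional coverage]\label{thm:valid}
In model \eqref{eq:model}, for every $n$, $m$, $\alpha$, $\theta_0$, $F$ and law of $x_0$,
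\[
\PP\big(\VaR_n\in CI_n\mid x_0,\eta_{n-m+1},\dots,\eta_n\big)\ge1-\gamma\qquad\text{almost surely.}
\]
\end{theorem}

The theorem includes explosive processes, discrete innovations and extreme levels $\alpha$. It also includes parameters that are unidentified or on the boundary; the latter case arises in the empirical application of Beutner et al.\ (2024). The guarantee holds after any run of recent shocks, however severe.

\begin{theorem}[Efficiency]\label{thm:eff}
Let Assumptions \ref{as:1}--\ref{as:7} hold, with $\bar p$ as in Assumption \ref{as:4}. Let $n^{c_0}\le m=o(n)$ for some $c_0>0$, and let $\Theta_n$ be a $1/n$-net of $\Theta$ with $O(n^r)$ points. Then $CI_n$ is nonempty with probability tending to one, and its endpoints are
\begin{equation}\label{eq:main}
\VaR_n\Big\{1+\frac{w_n'S_n\pm zs_n+o_p(1)}{\sqrt n}\Big\}.
\end{equation}
Consequently $\Lambda(CI_n)\to z$ in probability under every $\PP_{n,\vartheta}$, and the bound of Theorem \ref{thm:bound} is attained.
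\end{theorem}

\begin{corollary}\label{cor:1}
Under the conditions of Theorem \ref{thm:eff}, $\PP(\VaR_n\in CI_n\mid\eta_{n-m+1},\dots,\eta_n)$ converges in probability to $1-\gamma$. If $\{\epsilon_t\}$ is strongly mixing, so does $\PP(\VaR_n\in CI_n\mid\epsilon_{n-m+1},\dots,\epsilon_n)$.
\end{corollary}

\subsection{Conditioning on Returns}

The second part of Corollary \ref{cor:1} conditions on recent returns, as Beutner et al.\ (2021) do. It has no distribution-free counterpart in finite samples, even for one return and known dynamics.

\begin{theorem}[Impossibility]\label{thm:imp}
Consider the GARCH$(1,1)$ model $\sigma_{t+1}^2=1+\alpha_1\epsilon_t^2+\beta_1\sigma_t^2$, with $\alpha_1,\beta_1>0$ and $\sigma_1$ known. Let $Y=\epsilon_n$ or $Y=\VaR_n$. Suppose that a possibly randomized interval $J$ satisfies $\PP(\VaR_n\in J\mid Y)\ge1-\gamma$ almost surely, for every $F$ with an infinitely differentiable density of compact support. Then $\PP(\sup J=\infty)\ge1-\gamma$ for every $F$ with a density.
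\end{theorem}

By iterated expectations, the same holds for any conditioning set that contains $Y$. The result is akin to those of Vovk (2012) and Lei and Wasserman (2014) on prediction given a covariate. Its cause is specific to dynamic models: if $F$ is nearly discrete, a single return encodes all earlier shocks.

\section{Numerical Illustration}\label{sec:num}

Expressions \eqref{eq:sn} and \eqref{eq:qml} give the asymptotic length of $CI_n$ relative to the QML bootstrap intervals. The ratio depends on the state through $Q=d_{n+1}'\Sigma^{-1}d_{n+1}$, whose mean is $r$. Thus $Q=2$ is an average day for a GARCH$(1,1)$, and $Q=10$ is an unusual one. For Student-$t$ innovations with $k$ degrees of freedom, $I_f=2k/(k+3)$. Table \ref{tab:1} evaluates the formulas; it involves no simulation. The gain grows with the weight of the tails and is largest in unusual states.

\begin{table}[h]
\centering
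\caption{Asymptotic length of $CI_n$ relative to the QML bootstrap, $\alpha=0.05$}\label{tab:1}
\begin{tabular}{lccccc}
\hline\hline
Innovations & $a^2$ & $1/I_f$ & $(\kappa-1)/4$ & Ratio, $Q=2$ & Ratio, $Q=10$\\\hline
Normal & 1.65 & 0.500 & 0.50 & 1.00 & 1.00\\
$t_6$ & 2.62 & 0.750 & 1.25 & 0.90 & 0.82\\
$t_5$ & 2.87 & 0.800 & 2.00 & 0.81 & 0.69\\
$t_4$ & 3.31 & 0.875 & $\infty$ & \multicolumn{2}{c}{QML is not root-$n$ consistent}\\
\hline\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

Estimation risk in the conditional VaR can be bounded in finite samples, for every innovation law and given the recent shocks, at no first-order cost in length. The same guarantee is unattainable given recent returns.

The results have limits. The volatility model must be correctly specified with iid innovations, and efficiency is proved only at regular parameter values. The interval may be conservative in small samples. It also requires a search over candidates with a permutation distribution at each, and a search over a finite grid only approximates it. We have not studied its computation or its small-sample length.

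\appendix

\section{Proofs of Main Results}\label{app:A}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
\emph{Step 1: local expansions.} Let $f_{v,w}(y)=e^{-v}f(ye^{-v})\{1+w\iota(ye^{-v})\}$. Since $I_f<\infty$, the scale family $f_{v,0}$ is differentiable in quadratic mean. Moreover $\iota$ is bounded, and dilations act as a strongly continuous group of isometries on $L^2$. Hence
\[
\big\|\sqrt{f_{v,w}}-\sqrt f-\tfrac12(v\psi+w\iota)\sqrt f\big\|_2
\]
is $o(|v|+|w|)$ at the origin, and is at most $C(|v|+|w|)$ for all $v$ and small $w$. The likelihood ratio of $\PP_{n,\vartheta}$ is $\prod_{t\le n}(f_{v_t,w}/f)(\eta_t)$, where $w=\vartheta_1/\sqrt n$ and
\[
v_t=\log\{\sigma_t(\theta_n)/\sigma_t\}-\Omega'(\theta_n-\theta_0)=d_t'(\theta_n-\theta_0)+O(W_t/n).
\]
By stationarity and dominated convergence, the expected squared $L^2$ remainders sum to $o(1)$. The linear terms are $n^{-1/2}$ times stationary ergodic square-integrable martingale differences. Under these conditions the martingale form of Le Cam's second lemma (Swensen, 1985, Lemma 1) shows that the log-likelihood ratio is $\vartheta'S_n-\|\vartheta\|^2/2+o_p(1)$. In particular, $\PP_{n,\vartheta}$ and $\PP$ are mutually contiguous.

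The cdf of $\eta'$ at $\xi$ equals $\alpha+\vartheta_1\sqrt{\alpha(1-\alpha)/n}$. By \eqref{eq:F}, its $\alpha$-quantile is $\xi\exp\{a\vartheta_1/\sqrt n+o(n^{-1/2})\}$. Therefore
\begin{equation}\label{eq:localvar}
\VaR_{n,\vartheta}=\VaR_n\{1+w_n'\vartheta/\sqrt n+o_p(n^{-1/2})\}.
\end{equation}

\emph{Step 2: a Bayes bound.} Give $\vartheta$ the prior $\pi=N(0,R^2\mathrm{Id})$ and let $\bar\PP$ be the joint law, with $\PP_{n,\vartheta}=\PP$ where it is undefined. By Step 1 and uniform integrability of the likelihood ratios, if $M_n\to\infty$ slowly enough, then $\bar\PP$ is within $o(1)$ in total variation of
\[
\ind\{\|S_n\|\le M_n\}\exp(\vartheta'S_n-\|\vartheta\|^2/2)\,d\PP\,\pi(d\vartheta).
\]
Under this measure, given $x_0$, the sample and any randomization, $w_n'\vartheta/s_n$ is normal with standard deviation $1/\kappa_R$, where $\kappa_R=(1+R^{-2})^{1/2}$.

Fix $\varepsilon>0$ and write $\Lambda=\Lambda(J_n)$. By \eqref{eq:localvar} and $s_n\ge a$, coverage implies, up to an event of vanishing probability, that $w_n'\vartheta/s_n$ lies in an interval of half-length $\Lambda+\varepsilon$ that does not depend on $\vartheta$. Also $\liminf_n\bar\PP(A_n)>0$, by contiguity and Fatou's lemma. With $\Psi=2\Phi-1$, the coverage hypothesis and Fatou's lemma give
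\[
1-\gamma\le\bar\EE\big[\Psi(\kappa_R(\Lambda+\varepsilon))\mid A_n\big]+o(1).
\]
Suppose that the limit in the theorem is at most some $z'<z$. The reverse Fatou lemma, applied to $\EE_{n,\vartheta}[\ind_{A_n}(\min\{\Lambda,M\}-z')]$, gives $\limsup_n\bar\EE[\min\{\Lambda,M\}\mid A_n]\le z'$ for every $M$. As $\Psi$ is concave on $[0,\infty)$,
\[
1-\gamma\le\Psi(\kappa_R(z'+\varepsilon))+1-\Psi(M).
\]
Letting $M,R\to\infty$ and $\varepsilon\to0$ yields $1-\gamma\le\Psi(z')<1-\gamma$, a contradiction. The last claim follows by contiguity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Condition throughout on $x_0,\eta_{N+1},\dots,\eta_n$ and consider the candidate $(\theta_0,x_0)$. Then $u_t=\eta_t$, the output of Step 1 of Algorithm \ref{alg:1} is constant, and $\eta_1,\dots,\eta_N$ are still iid. On an extended probability space write $\eta_t=F^{-1}(U_t)$, $t\le N$, with iid uniform $U_t$.

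Given the order statistics of the $U_t$, the vector $(\eta_1,\dots,\eta_N)$ is a uniformly random permutation of its entries, and the sample is the path that it generates. Thus $T$ has conditional cdf $G^*$. This cdf is continuous because $V_\tau<1$. Hence $Z$ is standard normal and independent of the order statistics.

The count $M=\#\{t\le N:U_t\le\alpha\}$ has cdf $B$ and is a function of the order statistics. With a further independent uniform variable $U$, put
\[
Y=\Phi^{-1}\big((1-U)B(M-1)+UB(M)\big).
\]
Then $Y$ is standard normal and independent of $Z$, and $M=B^{-1}(\Phi(Y))$. It follows that the event $|\hat aY+\hat bZ|\le z_n\hat s$ has probability exactly $1-\gamma+3\gamma_n$. On this event $y^-\le Y\le y^+$, so $k^-\le M\le k^+$. Since $F^{-1}$ is monotone,
\[
u_{(k^-)}\le u_{(M)}\le\xi\le u_{(M+1)}\le u_{(k^++1)},
\]
and \eqref{eq:cand} contains $\VaR_n$.

It remains to show that each check fails with probability at most $\gamma_n$. For (c) this is clear. If (a) fails, the smallest of the $|\eta_t|$ involved, with ties broken at random, is among the first $\bar p$. By exchangeability this has probability at most $2\bar p/N\le\gamma_n$. For (b), put $\chi_t=\chi(\eta_t)-\EE\chi(\eta_t)$ and $g_t=g_t(\theta_0,\theta')$. Since $|g_t|\le1$,
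\[
|\cov(g_t,\chi(\eta_t))|\le\Big|\frac1N\sum_{t\le N}g_t\chi_t\Big|+\Big|\frac1N\sum_{t\le N}\chi_t\Big|.
\]
Both sums are martingales whose increments lie in predictable intervals of length at most one. By the Azuma--Hoeffding inequality, each term exceeds $y$ with probability at most $2e^{-2Ny^2}$. Take $y^2=(2N)^{-1}\log\{2(|\Theta_n|+1)/\gamma_n\}$ and apply the union bound to the at most $|\Theta_n|+1$ terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
The true candidate is retained with probability at least $1-3\gamma_n\to1$. By Lemma \ref{lem:loc}, with probability tending to one all retained candidates lie in the set $\mathcal N_n$ defined there. All estimates below are uniform over retained candidates. Put $h=\theta-\theta_0$ and
\[
Y_N=\frac1{\sqrt N}\sum_{t\le N}\iota(\eta_t),\qquad
X_N=d_{n+1}'(I_f\Sigma)^{-1}\frac1{\sqrt N}\sum_{t\le N}d_t\psi(\eta_t).
\]
By check (c), $\Phi(Z)=G^*(T)\in[\gamma_n/2,1-\gamma_n/2]$. The function $\Phi^{-1}$ has Lipschitz constant $O(\log n)$ on $[\gamma_n/4,1-\gamma_n/4]$, so Lemma \ref{lem:perm} gives $Z=T+o(1)$. Lemma \ref{lem:recent} gives $\hat b=O_p(1)$, $\hat s=s_n+o_p(1)$ and $\hat a=a+O_p(n^{-c})$ for some $c>0$. Since $|Z|=O(\sqrt{\log\log n})$, we have $y^\pm=O_p(\sqrt{\log\log n})$. Together with Lemma \ref{lem:T},
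\[
ay^\pm=\pm zs_n-\hat bT+o_p(1)=\pm zs_n-X_N+\sqrt N\,d_{n+1}'h+o_p(1).
\]
By the Berry--Esseen theorem, $B^{-1}(\Phi(y))=N\alpha+\sqrt{N\alpha(1-\alpha)}\,(y+o(1))$ uniformly in $|y|\le(\log n)^{1/4}$. Lemma \ref{lem:order} then gives, for $k=k^++1$ and $k=k^-$ respectively,
\[
\sqrt N\log(u_{(k)}/\xi)=aY_N-ay^\pm-\sqrt N\,\Omega'h+o_p(1).
\]
By \eqref{eq:delta}, $\sqrt N\log\{\sigma_{n+1}(\theta,x)/\sigma_{n+1}\}=\sqrt N\,D_{n+1}'h+o_p(1)$. When these expansions are added, the terms in $h$ cancel, because $D_{n+1}-\Omega-d_{n+1}=0$. Thus
\[
\sqrt N\log\frac{-\sigma_{n+1}(\theta,x)u_{(k)}}{\VaR_n}=aY_N+X_N\mp zs_n+o_p(1).
\]
The leading terms do not depend on the candidate, so the expansion passes to the hull. As $m=o(n)$, we have $aY_N+X_N=w_n'S_n+o_p(1)$, which proves \eqref{eq:main}. The final statement follows by contiguity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
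Let $\mathcal H_n$ be either conditioning $\sigma$-field and $\bar w_n=\EE[w_n\mid\mathcal H_n]$. By stationarity and martingale convergence, $w_n-\bar w_n=o_p(1)$. Let $\bar S_n$ be $S_n$ with the sum restricted to $t\le n-2m$, so that $S_n-\bar S_n=o_p(1)$.

In the first case $\bar S_n$ is independent of $\mathcal H_n$. In the second, strong mixing gives $\EE|\EE[g(\bar S_n)\mid\mathcal H_n]-\EE g(\bar S_n)|\to0$ for every bounded $g$. In both cases the conditional law of $\bar S_n$ converges weakly in probability to $N(0,\mathrm{Id})$, and hence uniformly over half-spaces. So $\bar w_n'\bar S_n/\|\bar w_n\|$ is conditionally asymptotically standard normal. By \eqref{eq:main} and $\|\bar w_n\|\ge a$, the coverage event differs from $\{|\bar w_n'\bar S_n|\le z\|\bar w_n\|\}$ with vanishing probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
Fix any $\xi<0$. For $u\in\R^n$, let $P(u)$ be the probability, over the randomization, that $-\xi\sigma_{n+1}\in J$ when the innovations equal $u$. Let $H(u)$ be the corresponding value of $\epsilon_n^2$ or of $\xi^2\sigma_{n+1}^2$, according to the choice of $Y$. Set $u_0=\xi$, and for a map $j:\{1,\dots,n\}\to\{0,\dots,n\}$ write $u^j=(u_{j(1)},\dots,u_{j(n)})$.

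We claim that the polynomial $H(u^j)-H(u)$ is nonzero unless $j$ is the identity. If $j$ is not a permutation of $\{1,\dots,n\}$, then $H(u^j)$ omits a variable on which $H(u)$ depends. If $j$ is a permutation, put $c_t=\beta_1+\alpha_1u_t^2$ and note that
\[
\sigma_{n+1}^2=1+c_n+c_nc_{n-1}+\dots+c_n\cdots c_2+c_n\cdots c_1\sigma_1^2 .
\]
The monomial of degree $i$ identifies the last $i$ indices, so only the identity preserves this polynomial. For $\epsilon_n^2=\sigma_n^2u_n^2$, the zero set forces $j(n)=n$, and the same argument applies to $\sigma_n^2$. This proves the claim.

Thus almost every $u$ is a Lebesgue point of $P$ such that $u_0,\dots,u_n$ are distinct and $H(u^j)\ne H(u)$ for every $j$ other than the identity. Fix such a point. Take a smooth density that is positive exactly on $(-1,1)$, and let $F_\varepsilon$ be a mixture of $n+1$ translates of it, each scaled by $\varepsilon$. The first $n$ are centered at $u_1,\dots,u_n$ and have total weight less than $\min(\alpha,1-\alpha)$. For small $\varepsilon$, the last can be placed so that $\xi$ is interior to its support and $F_\varepsilon(\xi)=\alpha$. Then $F_\varepsilon^{-1}(\alpha)=\xi$.

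Under $F_\varepsilon$ the innovation vector lies in one of finitely many boxes, which shrink to the points $u^j$. By continuity of $H$, for small $\varepsilon$ the event that it lies in the box around $u$ is determined by $Y$. Conditional coverage therefore implies that the weighted average of $P$ over this box is at least $1-\gamma$. Letting $\varepsilon\to0$ gives $P(u)\ge1-\gamma$.

Hence $\PP(\sup J\ge|\xi|\sigma_{n+1})\ge1-\gamma$ under every $F$ with a density. Now let $\xi\to-\infty$.
\end{proof}

\section{Auxiliary Results and Proofs}\label{app:B}

Lemmas \ref{lem:loc}--\ref{lem:perm} assume the conditions of Theorem \ref{thm:eff}. The positive constants $c$ and $C$ may change from line to line, so that $O_p(n^{-c})$ absorbs powers of $\log n$. Put $r_n=n^{-1/2}\log n$ and $\ell=\lceil\log^2n\rceil$. We use two facts repeatedly.

First, the functions $v\mapsto e^vf(\pm e^v)$ are integrable and have finite Fisher information for location. Hence they are bounded and have derivatives in $L^1\cap L^2$. This gives $\EE\psi(\eta_t)=0$ and H\"older continuity of order $1/2$. Thus, for all $v\in\R$,
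\begin{equation}\label{eq:F}
|F(\xi e^v)-\alpha|\le C|v|,\qquad |F(\xi e^v)-\alpha-\xi f(\xi)v|\le C|v|^{3/2}.
\end{equation}

Second, let $X_t$ be $g(\eta_t)$, with $|g|\le1$, multiplied by at most two entries of $D_t$. By Assumption \ref{as:7} with $\varrho=0$, $X_t$ is within $C\rho^{k/4}$ in $L^2$ of a function of $\eta_t,\dots,\eta_{t-k+1}$. Its autocovariances therefore decay geometrically, uniformly in $g$. For real numbers $a_t$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_ta_tX_t\Big)\le C\sum_ta_t^2 .
\end{equation}

\subsection{Non-permutation Lemmas}

\begin{lemma}\label{lem:loc}
Let $H(\theta,x)=\max_{j\le\bar p}\sigma_j(\theta,x)$. There is $A>0$ such that, with probability tending to one, every retained candidate belongs to
\[
\mathcal N_n=\{(\theta,x):\|\theta-\theta_0\|\le r_n,\ H(\theta,x)\le n^A\}.
\]
Moreover, with probability tending to one, $\max_{t\le n+1}W_t\le n^{1/6}$ and $\Delta_t=\log\{\sigma_t(\theta,x)/\sigma_t\}$ satisfies
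\begin{equation}\label{eq:delta}
|\Delta_t-D_t'(\theta-\theta_0)|\le r_n^2W_t,\qquad|\Delta_t|\le2r_nW_t\le n^{-1/4}
\end{equation}
for all $(\theta,x)\in\mathcal N_n$ and $\ell<t\le n+1$.
\end{lemma}

\begin{proof}
\emph{Step 1: initial conditions.} By the fractional moments in Assumptions \ref{as:3} and \ref{as:5}, there is $A_0$ such that, with probability tending to one, $|\epsilon_t|$, $1/|\epsilon_t|$ and $\sup_\Theta\sigma_t(\theta)$ are at most $n^{A_0}$ for all $t\le n+1$. Check (a) is in force for large $n$. It provides $t>N/2$ with $|u_j|\ge|u_t|$ for all $j\le\bar p$. By Assumption \ref{as:4}(i),
\[
H(\theta,x)\le n^{2A_0}\sigma_t(\theta,x)\le n^{2A_0}\big\{n^{A_0}+C\rho^{N/2}(H(\theta,x)+n^{A_0})\big\}.
\]
Thus $H(\theta,x)\le n^A$ for large $n$, with $A=3A_0+1$. Also $\sup_\Theta H(\theta,\tilde x)<\infty$ by continuity. Assumption \ref{as:4}(i) now shows that, whenever $H(\theta,x)\le n^A$ and $t>\ell$,
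\begin{equation}\label{eq:forget}
|\log\sigma_t(\theta,x)-\log\sigma_t(\theta)|+|\log\tilde\sigma_t(\theta)-\log\sigma_t(\theta)|\le n^{-2}.
\end{equation}
Since $\EE W_t^6<\infty$, we have $\max_{t\le n+1}W_t=o_p(n^{1/6})$. Taylor's theorem then gives \eqref{eq:delta}.

\emph{Step 2: reduction of check (b).} For $\varrho=\|\theta-\theta_0\|\ge r_n$ define
\[
\Delta_t(\theta)=\log\frac{\sigma_t(\theta)}{\sigma_t},\quad g_t(\theta)=\tanh\frac{\Delta_t(\theta)}\varrho,\quad
\Gamma_n(\theta)=\cov\big(g_t(\theta),\chi(\eta_te^{-\Delta_t(\theta)})\big).
\]
Take $\theta'\in\Theta_n$ within $1/n$ of $\theta_0$. By \eqref{eq:forget} and the inequality $|\tanh(ky)-\tanh y|\le|\log k|$, we have $|g_t(\theta,\theta')-g_t(\theta)|\le CW_t/(nr_n)$ for $t>\ell$. The quantities $1/(nr_n)$ and $\ell/N$ are $o(r_n)$, and check (b) bounds the covariance by $O(\sqrt{\log n/n})=o(r_n)$. So $\Gamma_n(\theta)=o_p(r_n)$ uniformly over retained candidates with $\varrho\ge r_n$. It suffices to show that, with probability tending to one, $\Gamma_n(\theta)\le-cr_n$ for all $\theta$ with $\varrho\ge r_n$.

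\emph{Step 3: nearby parameters.} Let $\theta=\theta_0+\varrho v\in\mathscr V$, with $\|v\|=1$ and $r_n\le\varrho\le\varrho_0$. On this set $g_t(\theta)$ is predictable and has Lipschitz constant $2W_t/r_n$. The Azuma--Hoeffding inequality on a grid of mesh $n^{-2}$ gives $\cov(g_t(\theta),\chi(\eta_t))=O_p(\sqrt{\log n/n})$ uniformly. Further,
\[
|g_t(\theta)-\tanh(v'D_t)|\le\varrho W_t,\qquad
|\chi(\eta_te^{-\Delta_t(\theta)})-\chi(\eta_t)+\varrho\dot\chi(\eta_t)v'D_t|\le C\varrho^2W_t^2 .
\]
The ergodic theorem, applied uniformly in $v$, yields
\[
\Gamma_n(\theta)/\varrho\le-\EE\dot\chi(\eta_t)\,\Cov(\tanh(v'D_t),v'D_t)+C\varrho_0+o_p(1).
\]
Here $\EE\dot\chi(\eta_t)>0$. The covariance is continuous in $v$, and it is positive because $\tanh$ is strictly increasing and $\Sigma$ is positive definite. For small $\varrho_0$ the right side is therefore at most $-c+o_p(1)$.

\emph{Step 4: distant parameters.} On the compact set where $\varrho\ge\varrho_0$, the uniform ergodic theorem shows that $\Gamma_n(\theta)$ converges uniformly to the continuous function $\Cov(g_t(\theta),\bar\chi(\Delta_t(\theta)))$, where $\bar\chi(v)=\EE\chi(\eta_te^{-v})$. This is the covariance of a strictly increasing and a strictly decreasing function of $\Delta_t(\theta)$, which is nondegenerate by Assumption \ref{as:3}. It is therefore negative, and bounded away from zero by compactness.
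\end{proof}

Let $G=\Var\,\phi(\eta_t)$, $\mu=\EE\dot\phi(\eta_t)$, $\lambda=(G+K^{-1}\mathrm{Id})^{-1}\mu$, $I_K=\lambda'\mu$ and $\psi_K=\lambda'(\phi-\EE\phi(\eta_t))$. Note that $\|\lambda\|,\|\hat\lambda\|\le K^{3/2}$ and $|\hat\psi|\le K^2$ always hold.

\begin{lemma}\label{lem:recent}
(i) $\psi_K\to\psi$ in $L^2(F)$, both $I_K$ and $\lambda'G\lambda$ tend to $I_f$, and $I_K\ge(1+K^{-2})\lambda'G\lambda$.

(ii) Uniformly on $\mathcal N_n$, each of $\hat\Omega-\Omega$, $\hat\Sigma-\Sigma$, $\hat d-d_{n+1}$, $\hat\lambda-\lambda$, $\hat I-I_K$ and $\hat a-a$ is $O_p(n^{-c})$.
\end{lemma}

\begin{proof}
(i) Integration by parts gives $\mu=\EE[\phi(\eta_t)\psi(\eta_t)]$. So $\lambda$ minimizes
\[
\Var(l'\phi(\eta_t)-\psi(\eta_t))+\|l\|^2/K
\]
over $l\in\R^K$. The span of the $\phi_k$ is dense in $L^2(F)$, and each fixed element of it is eventually a competitor. The minimum therefore tends to zero. The remaining claims follow from $I_K=\lambda'G\lambda+\|\lambda\|^2/K$ and $\lambda'G\lambda\le K\|\lambda\|^2$.

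(ii) By \eqref{eq:delta}, $u_t=\eta_te^{-\Delta_t}$ with $|\Delta_t|\le n^{-1/4}$ for $t>N$. Apply Assumption \ref{as:7} with $\varrho=n^{-1/4}$ and the time origin shifted to $N$. It shows that $\|D_{m+1}^\circ-D_{n+1}\|$ and $m^{-1}\sum_{j\le m}\|D_j^\circ-D_{N+j}\|^4$ are uniformly $O_p(n^{-c})$. With \eqref{eq:var}, this settles $\hat\Omega$, $\hat\Sigma$ and $\hat d$.

The norms of $\hat G-G$ and $\hat\mu-\mu$ are $O_p(K(n^{-1/4}+m^{-1/2}))$, and the inverses defining $\hat\lambda$ and $\lambda$ have operator norm at most $K$. This settles $\hat\lambda$ and $\hat I$.

Finally, the Dvoretzky--Kiefer--Wolfowitz inequality gives
\[
\hat Q(\alpha\pm h_m)=e^{O(n^{-1/4})}F^{-1}\big(\alpha\pm h_m+O_p(m^{-1/2})\big).
\]
By \eqref{eq:F}, $\log\{F^{-1}(\alpha+y)/\xi\}=y/(\xi f(\xi))+O(|y|^{3/2})$ as $y\to0$. Hence $\hat a-a=O_p(h_m^{1/2}+m^{-1/4}/h_m)$.
\end{proof}

\begin{lemma}\label{lem:T}
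Uniformly on $\mathcal N_n$, with $h=\theta-\theta_0$,
\[
\hat bT=d_{n+1}'(I_f\Sigma)^{-1}\frac1{\sqrt N}\sum_{t\le N}d_t\psi(\eta_t)-\sqrt N\,d_{n+1}'h+o_p(1).
\]
\end{lemma}

\begin{proof}
Sums run over $t\le N$. For any sequence write $\bar y_t=(N-t+1)^{-1}\sum_{j=t}^Ny_j$, so that
\begin{equation}\label{eq:hardy}
\sum|\bar y_t|\le(1+\log N)\sum|y_t| .
\end{equation}
Let $\hat d_t=\tilde D_t(\theta)-\hat\Omega$ and decompose
\begin{equation}\label{eq:dec}
\hat d_t=d_t+(\Omega-\hat\Omega)+(\tilde D_t(\theta)-D_t(\theta))+(D_t(\theta)-D_t).
\end{equation}
Lemma \ref{lem:recent} and Assumptions \ref{as:4}(ii) and \ref{as:6} give $\max_t\|\hat d_t\|/W_t=O_p(1)$ and $N^{-1}\sum\|\hat d_t-d_t\|^2=O_p(n^{-c})$. Either $\hat c=0$ or $\hat c'\hat\Sigma\hat c=1/\hat I$, so $\hat c=O_p(1)$. Thus $\max_t|\hat c'\hat d_t|=O_p(n^{1/6})$, and with probability tending to one no $\omega_t$ is truncated.

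\emph{Step 1: one basis function.} Fix $k\le K$, and put $y_t=\phi_k(\eta_t)-\EE\phi_k(\eta_t)$ and $q_t=\dot\phi_k(\eta_t)D_t$. By \eqref{eq:delta} and Taylor's theorem,
\[
\phi_k(u_t)=\EE\phi_k(\eta_t)+y_t-q_t'h+R_t,
\]
where $|R_t|\le Cr_n^2W_t^2$ for $t>\ell$ and $|R_t|\le3$ for $t\le\ell$. We treat the three nonconstant terms in turn.

Since $\sum|R_t|=O_p(\log^2n)$, \eqref{eq:hardy} gives $N^{-1/2}\sum\hat d_t(R_t-\bar R_t)=O_p(n^{-1/3}\log^3n)$.

By \eqref{eq:var}, $\EE\|\bar q_t-\EE q_t\|^2\le C/(N-t+1)$. The Cauchy--Schwarz inequality and \eqref{eq:var} then give
\[
\frac1N\sum\hat d_t(q_t-\bar q_t)'=\frac1N\sum d_t(q_t-\EE q_t)'+O_p(n^{-c})=\mu_k\Sigma+O_p(n^{-c}).
\]

For the remaining term we claim that
\[
N^{-1/2}\sum\hat d_t(y_t-\bar y_t)=N^{-1/2}\sum d_ty_t+O_p(n^{-c}).
\]
Consider the four parts of \eqref{eq:dec}. For the first,
\[
\sum d_t\bar y_t=\sum_jy_j\sum_{t\le j}\frac{d_t}{N-t+1}
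\]
is a martingale, and by \eqref{eq:var} its second moment is $O(\log N)$. The second part contributes $O_p(n^{-c})$, because $\EE\bar y_t^2\le1/(N-t+1)$ implies $\sum(y_t-\bar y_t)=O_p(\sqrt N)$. The third contributes $O_p(N^{-1/2})$ by Assumption \ref{as:4}(ii). In the fourth, the sum against $\bar y_t$ contributes at most $N^{-1/2}r_n\sum W_t|\bar y_t|=O_p(r_n)$. In the sum against $y_t$ we may use the weights $(D_t(\theta)-D_t)\ind\{W_t\le n^{1/6}\}$. These are predictable, bounded by $r_nn^{1/6}$, and Lipschitz in $\theta$ with constant $n^{1/6}$. The Azuma--Hoeffding inequality on a grid of mesh $1/n$ bounds their contribution uniformly by $O_p(r_nn^{1/6}\sqrt{\log n})$. This proves the claim.

\emph{Step 2: the estimated score.} The constants in Step 1 do not depend on $k$, so the bounds hold simultaneously for $k\le K$ at the cost of a power of $\log n$. Multiply them by $\hat\lambda_k$ and add. By Lemma \ref{lem:recent}(ii) and $\sqrt N\|h\|\le\log n$,
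\begin{equation}\label{eq:score}
\frac1{\sqrt N}\sum\hat d_t\{\hat\psi(u_t)-\bar\psi_t\}=\frac1{\sqrt N}\sum d_t\psi_K(\eta_t)-I_K\Sigma\sqrt N\,h+O_p(n^{-c}).
\end{equation}

\emph{Step 3: the stopping rule.} Let $v_t^0$ be the sample variance of $\psi_K(\eta_t),\dots,\psi_K(\eta_N)$. Then $\EE|v_t^0-\lambda'G\lambda|\le CK^4(N-t+1)^{-1/2}$. Moreover $|v_t-v_t^0|\le CK^2\bar e_t$, where $e_t=|\hat\psi(u_t)-\lambda'\phi(\eta_t)|$ satisfies $N^{-1}\sum e_t=O_p(n^{-c})$. Using \eqref{eq:hardy} and $v_t\le K^4$, we obtain $N^{-1}\sum(v_t-\lambda'G\lambda)^2=O_p(n^{-c})$. Since $N^{-1}\sum\omega_t^4=O_p(1)$, the Cauchy--Schwarz inequality gives, for $\hat c\ne0$,
\[
V_N=\hat c'\Sigma\hat c\;\lambda'G\lambda+O_p(n^{-c})=\lambda'G\lambda/I_K+O_p(n^{-c}).
\]
By Lemma \ref{lem:recent}(i), the leading term tends to one and is at most $(1+K^{-2})^{-1}$. So with probability tending to one, $\tau=N$ throughout $\mathcal N_n$, and $\hat b(1-V_\tau)^{1/2}\zeta=o_p(1)$. Both conclusions are trivial when $\hat c=0$.

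Finally, multiply \eqref{eq:score} by $\hat b\hat c'=\hat d'\hat\Sigma^{-1}/\hat I=d_{n+1}'(I_K\Sigma)^{-1}+O_p(n^{-c})$. The martingale $N^{-1/2}\sum d_t(\psi_K-\psi)(\eta_t)$ has vanishing second moment, and $I_K\to I_f$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:order}
Let $Y_N=N^{-1/2}\sum_{t\le N}\iota(\eta_t)$ and $h=\theta-\theta_0$. Uniformly on $\mathcal N_n$ and over integers $k$ with $|k-N\alpha|\le\sqrt N\log n$,
\[
\sqrt N\log\frac{u_{(k)}}\xi=a\Big\{Y_N-\frac{k-N\alpha}{\sqrt{N\alpha(1-\alpha)}}\Big\}-\sqrt N\,\Omega'h+o_p(1).
\]
\end{lemma}

\begin{proof}
For $|v|\le r_n\log n$, let $M(v)=\#\{t\le N:u_t\le\xi e^v\}$. Note that $u_t\le\xi e^v$ if and only if $\eta_t\le\xi e^{v+\Delta_t}$. Round $(v,h)$ to a point $(v_0,h_0)$ on a grid of mesh $1/n$. By \eqref{eq:delta}, for $t>\ell$ the number $v+\Delta_t$ lies between the predictable bounds $v_t^\pm=v_0+D_t'h_0\pm2r_n^2W_t$. For each grid point and sign,
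\[
\sum_{t\le N}\big[\ind\{\eta_t\le\xi e^{v_t^\pm}\}-\ind\{\eta_t\le\xi\}-F(\xi e^{v_t^\pm})+\alpha\big]
\]
is a martingale with increments bounded by one. By \eqref{eq:F}, its predictable variation is at most $Cr_n\log n\sum_tW_t$. This bound does not depend on the grid point, and it is below $n^{3/5}$ with probability tending to one. By Freedman's (1975) inequality, the probability that the martingale exceeds $n^{1/3}$ in absolute value while its variation is below $n^{3/5}$ is at most $2\exp(-n^{1/15}/4)$. There are only polynomially many grid points, so the bound $n^{1/3}$ holds for all of them with probability tending to one.

By \eqref{eq:F} and \eqref{eq:var}, $\sum_t\{F(\xi e^{v_t^\pm})-\alpha\}=N\xi f(\xi)(v+\Omega'h)+O_p(n^{1/3})$ uniformly. Hence, uniformly,
\[
M(v)=N\alpha+\sqrt{N\alpha(1-\alpha)}\,Y_N+N\xi f(\xi)(v+\Omega'h)+O_p(n^{1/3}).
\]
Now $u_{(k)}\le\xi e^v$ if and only if $M(v)\ge k$. Evaluate $M$ at the two points where $\sqrt N\,v$ differs from the claimed value by $\pm\varepsilon$, and let $\varepsilon\to0$.
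\end{proof}

\subsection{Permutation Lemma}

\begin{lemma}\label{lem:perm}
For all samples and all candidates, $\sup_y|G^*(y)-\Phi(y)|\le Cn^{-c}$.
\end{lemma}

\begin{proof}
Reveal the permuted residuals one at a time. Given the first $t-1$, the next is uniform on those that remain. The quantities $\omega_t$, $\bar\psi_t$, $v_t$ and $\ind\{t\le\tau\}=\ind\{V_t<1\}$ are then already known. Hence
\[
X_t=N^{-1/2}\ind\{t\le\tau\}\,\omega_t\{\hat\psi(u_t)-\bar\psi_t\},\qquad t\le N,
\]
are martingale differences, with predictable variation $V_\tau$ and $X_t^2\le4K^4\sqrt n/N$. Represent the last term of $T$ as the sum of $X_{N+j}=\{(1-V_\tau)/N\}^{1/2}\zeta_j$, $j\le N$, with iid standard normal $\zeta_j$. The total predictable variation is then exactly one. For such a martingale, the inequality of Heyde and Brown (1970) bounds the Kolmogorov distance to $\Phi$ by $C(\sum_t\EE X_t^4)^{1/5}$, with $C$ absolute. Here $\sum_t\EE X_t^4\le(4K^4\sqrt n+3)/N$.
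\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}

\emph{Stationarity.} Iterating the recursion in terms of the shocks gives $\sigma_t^\delta=\sum_{l\ge0}P_{t,l}$, where $P_{t,l}$ is the contribution of the intercept at time $t-l$. Here $P_{t,0}=1$, and $P_{t,l}$ is a sum of nonnegative monomials, each a product of at most $l$ factors $\beta_j$ or $\alpha_i^\pm(\eta_{t'}^\pm)^\delta$ with $t-l\le t'<t$. It is bounded by the norm of a product of $l$ iid matrices and an independent vector from the Markov representation of the model. A negative Lyapunov exponent and a fractional moment imply that such products decay geometrically in $L^s$ for small $s\in(0,1)$ (Berkes et al., 2003, proof of Lemma 2.3). Thus $\EE P_{t,l}^s\le C\rho^l$. This gives Assumption \ref{as:2} and a fractional moment of $\epsilon_t$.

\emph{Moments.} We use a form of a device in Francq and Zako\"ian (2004). If $Q_l\ge0$ and $\sum_lQ_l\ge1$, then Jensen's inequality and $y\le y^s$ on $[0,1]$ give, for $k\ge1$,
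\begin{equation}\label{eq:jensen}
\Big(\sum_ll^2Q_l\Big/\sum_lQ_l\Big)^k\le\sum_ll^{2k}Q_l^s .
\end{equation}
With the returns held fixed, $\sigma_t^\delta(\theta)=\sum_lQ_{t,l}(\theta)$. Here $Q_{t,l}$ is the $l$th coefficient of $1/\mathcal B$, plus the $l$th coefficients of $\mathcal A^\pm/\mathcal B$ multiplied by $(\epsilon_{t-l}^\pm)^\delta$. It is a polynomial in $\theta$ of degree at most $l$ with nonnegative coefficients, and $\sup_\Theta Q_{t,l}\le C\rho^l(1+|\epsilon_{t-l}|^\delta)$. This gives the moment in Assumption \ref{as:3}.

All coordinates of $\theta_0$ are positive. So on a small ball $\mathscr V$, the first two derivatives of $Q_{t,l}$ are at most $Cl^2Q_{t,l}$, and \eqref{eq:jensen} shows that $W_t$ has all moments.

\emph{Initial conditions.} Replacing $x_0$ by zero affects only the terms $Q_{t,l}$ with $l\ge t$. Hence $\sup_{\mathscr V}\|\tilde D_t(\theta)-D_t(\theta)\|$ has a geometrically decaying fractional moment, and Assumption \ref{as:4}(ii) follows from the Borel--Cantelli lemma. For $t>\bar p=\max(p,q)$, the difference $\sigma_t^\delta(\theta,x)-\sigma_t^\delta(\theta,x')$ solves $y_t=\sum_j\beta_jy_{t-j}$. As $\sup_\Theta\sum_j\beta_j<1$ and $|\sigma-\sigma'|\le|\sigma^\delta-\sigma'^\delta|^{1/\delta}$, Assumption \ref{as:4}(i) follows.

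\emph{Identification.} Since $F$ is continuous and charges both half-lines, an almost sure linear relation among $1$ and the $(\epsilon_{t-l}^\pm)^\delta$ must be trivial. Otherwise a nonconstant function of the most recent innovation involved would be determined by its past. So $\sigma_t^\delta(\theta)=k\sigma_t^\delta$ implies
\[
\mathcal A_\theta^\pm/\mathcal B_\theta=k\mathcal A^\pm/\mathcal B,\qquad 1/\mathcal B_\theta(1)=k/\mathcal B(1),
\]
where polynomials without a subscript are evaluated at $\theta_0$. The root condition gives $\mathcal B_\theta=\mathcal B$, hence $k=1$ and $\theta=\theta_0$.

Similarly, suppose that $\delta v'D_t=k$ almost surely, and let $\partial$ denote the derivative in direction $v$. Then $\partial(\mathcal A^\pm/\mathcal B)=k\mathcal A^\pm/\mathcal B$ and $\partial(1/\mathcal B(1))=k/\mathcal B(1)$. So $\mathcal B$ divides $\partial\mathcal B$, which has degree at most $p$ and no constant term. Hence $\partial\mathcal B=0$, $k=0$ and $v=0$. Thus $\Sigma$ is positive definite.

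\emph{Stability.} On the path generated by $(\theta,0)$ and $u$, the power $\sigma_t^\delta$ has the same expansion $\sum_lP_{t,l}$, evaluated at $\theta$ and $u$, with $u_j=0$ for $j\le0$. Under the perturbations in Assumption \ref{as:7}, a monomial of $P_{t,l}$ is multiplied by a factor in $[e^{-C\varrho l},e^{C\varrho l}]$ if $l<t$, and in $[0,e^{C\varrho l}]$ otherwise. The derivative $\theta_i\,\partial\sigma_t^\delta/\partial\theta_i$, taken with the returns held fixed, is a sum of the same monomials with fixed multiplicities between $0$ and $l$. For small $\varrho$, \eqref{eq:jensen} therefore gives $\EE\sup\|D_t^\circ\|^8\le C$. Since $\sigma_t^\delta\ge1$ on every path,
\[
\sup\|D_t^\circ-D_t\|\le C(1+\|D_t\|)\sum_l(1+l)P_{t,l}\big(e^{C\varrho l}-1+\ind\{l\ge t\}\big).
\]
The sum has $s$th moment at most $C(\varrho^s+\rho^t)$, after enlarging $\rho<1$. By the Cauchy--Schwarz inequality, the left side has $(s/2)$th moment at most $C(\varrho^s+\rho^t)^{1/2}$. Interpolating between this and the eighth moment gives Assumption \ref{as:7}.\qed

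\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68, 29--51.

Berger, R.L. and D.D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Berkes, I., L. Horv\'ath, and P. Kokoszka (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

Beutner, E., A. Heinemann, and S. Smeekes (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15, 2517--2565.

Beutner, E., A. Heinemann, and S. Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. arXiv:1808.09125.

Chaudhuri, S. and E. Zivot (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{Journal of Econometrics} 164, 239--251.

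Chernozhukov, V., C. Hansen, and M. Jansson (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics} 152, 93--103.

Christoffersen, P. and S. Gon\c{c}alves (2005). Estimation risk in financial risk management. \emph{Journal of Risk} 7(3), 1--28.

Cox, D.D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics} 37, 271--288.

Cs\'aji, B.Cs. (2016). Score permutation based finite sample inference for generalized autoregressive conditional heteroskedasticity (GARCH) models. \emph{Proceedings of AISTATS}. arXiv:1807.08390.

Drost, F.C. and C.A.J. Klaassen (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81, 193--221.

Francq, C. and J.M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

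Francq, C. and J.M. Zako\"ian (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.

Freedman, D.A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.

Hall, P. and Q. Yao (2003). Inference in ARCH and GARCH models with heavy-tailed errors. \emph{Econometrica} 71, 285--317.

Hallin, M. and B.J.M. Werker (2003). Semi-parametric efficiency, distribution-freeness and invariance. \emph{Bernoulli} 9, 137--165.

Heyde, C.C. and B.M. Brown (1970). On the departure from normality of a certain class of martingales. \emph{Annals of Mathematical Statistics} 41, 2161--2165.

Khalaf, L., A. Leccadito, and D. Loccisano (2024). Predictive identification robust confidence sets with application to tail risk measures. Working paper, Carleton University.

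Lei, J. and L. Wasserman (2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B} 76, 71--96.

Linton, O., D. Shang, and Y. Yan (2012). Efficient estimation of conditional risk measures in a semiparametric GARCH model. Cemmap working paper CWP25/12.

Luger, R. (2012). Finite-sample bootstrap inference in GARCH models with heavy-tailed innovations. \emph{Computational Statistics \& Data Analysis} 56, 3198--3211.

Phillips, P.C.B. (1979). The sampling distribution of forecasts from a first-order autoregression. \emph{Journal of Econometrics} 9, 241--261.

Spierdijk, L. (2016). Confidence intervals for ARMA--GARCH Value-at-Risk: the case of heavy tails and skewness. \emph{Computational Statistics \& Data Analysis} 100, 545--559.

Swensen, A.R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{Journal of Multivariate Analysis} 16, 54--70.

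Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{Proceedings of the Asian Conference on Machine Learning}, 475--490.

\endgroup
\end{document}
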